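\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Req}{\mathit{request}}
\newcommand{\Bank}{\mathit{bank}}
\newcommand{\Bud}{\mathit{budget}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\InCover}{\texttt{InCover}}
\newcommand{\NotInCover}{\texttt{NotInCover}}
\newcommand{\rd}[1]{\left\lfloor #1 \right\rfloor_2}

\begin{document}
\begin{titlepage}
\title{Distributed $(2+\epsilon)$-Approximation of Vertex Cover Takes\\
$\Theta\left(\frac{\log\Delta}{\log\left(2+\log\Delta/\log\epsilon^{-1}\right)}\right)$ Rounds for $1/\poly(\Delta)\le\epsilon\le 1/4$}
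\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $0<\epsilon\le 1$ and $\Lambda=\ln(1+2/\epsilon)$. We give a deterministic distributed $(2+\epsilon)$-approximation algorithm for minimum weight vertex cover in which a vertex of degree $d$ stops after $O(\Lambda+\log d/\log(2+\log d/\Lambda))$ rounds, whatever the degrees of the other vertices. We prove a matching lower bound for $1/\poly(\Delta)\le\epsilon\le1/4$, where $\Delta$ is the maximum degree. It holds for randomized algorithms on sufficiently large unweighted bipartite graphs, and it implies that a $2$-approximation needs $\Omega(\log\Delta)$ rounds. For the LOCAL model with identifiers and a known polynomial bound on the number of vertices $n$, we also give a deterministic $(2+\epsilon)$-approximation in $O(\log n/(\log\log n)^2)$ rounds whenever $\epsilon\ge 2^{-(\log n)^{0.99}}$.
\end{abstract}

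\thispagestyle{empty}
\end{titlepage}

\section{Introduction}
We determine how the number of rounds needed for a distributed $(2+\epsilon)$-approximation of minimum weight vertex cover (MWVC) depends on $\epsilon$, for $1/\poly(\Delta)\le\epsilon\le 1/4$, where $\Delta$ is the maximum degree. Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17} gave a deterministic algorithm in which a vertex of degree $d>16$ stops after $O(\log d/(\epsilon\log\log d))$ rounds. For every $0<\epsilon\le1$, we reduce this to $O(F(d,\epsilon))$ rounds (Theorem~\ref{thm:alg}), where
\[
F(d,\epsilon)=\Lambda+\frac{\ln d}{\ln\left(2+\frac{\ln d}{\Lambda}\right)}
\qquad\text{and}\qquad
\Lambda=\ln\left(1+\frac2\epsilon\right).
\]
Like theirs, the algorithm uses neither identifiers nor knowledge of $\Delta$ or of the number of vertices $n$. For weights in $[1,W]$, its messages have $O(\log\log(4W\Delta/\epsilon))$ bits.

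The algorithm of~\cite{BCS17} repeatedly subtracts equal amounts from the weights of adjacent vertices. Each vertex proposes such reductions by spreading part of its weight evenly over its neighbors. We spread it unevenly, favoring the neighbors that have accepted earlier proposals. A neighbor that stays outside the cover can refuse only $O(\Lambda)$ times, so its share grows geometrically. This growth cannot last long unless the proposing vertex runs out of weight.

Our second result is that $F$ is the right function. For $1/\poly(\Delta)\le\epsilon\le1/4$ and $n\ge\Delta^{\ln\Delta}$, every algorithm needs $\Omega(F(\Delta,\epsilon))$ rounds, even if it is randomized, its messages are unbounded, and the graph is unweighted and bipartite (Theorem~\ref{thm:lb}). Consequently, $O(\log\Delta/\log\log\Delta)$ rounds suffice on graphs of all sizes if and only if $\log(1/\epsilon)\le(\log\Delta)^{1-\Omega(1)}$. It also follows that a $2$-approximation needs $\Omega(\log\Delta)$ rounds as a function of $\Delta$, and $\Omega(\sqrt{\log n})$ rounds as a function of $n$. These two bounds were claimed for every constant ratio in~\cite{KMW10}, by an argument that~\cite{BCS17} showed to be flawed. They do hold for ratio $2$.

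The lower bound needs $n$ to be much larger than $\Delta$, and for very large degrees one can do better. Suppose that messages are unbounded, vertices have identifiers, and a polynomial bound on $n$ is known. For every $0<\epsilon\le 1$ we then obtain a deterministic $(2+\epsilon)$-approximation for MWVC in
\[
O\left(\Lambda+\frac{\ln n}{\ln^2\left(2+\frac{\ln n}{\Lambda}\right)}\right)
\]
rounds (Theorem~\ref{thm:balls}). This is $O(\log n/(\log\log n)^2)$ whenever $\epsilon\ge2^{-(\log n)^{1-c}}$ for a constant $c>0$. We know of no published deterministic algorithm for general graphs that takes $o(\log n/\log\log n)$ rounds, even for constant $\epsilon$. We do not claim that this bound is tight, or that $F$ is tight for $\epsilon=\Delta^{-\omega(1)}$.

\paragraph{Related Work:}
Ben-Basat, Even, Kawarabayashi and Schwartzman improved the dependence on $\epsilon$ twice. In~\cite{BEKS18} they let the proposals shrink with the remaining weight, an idea that we use. When $\Delta$ is unknown, a vertex of degree $d$ then stops after $O(\Lambda\log d/\log\log d)$ rounds. When $\Delta$ is known, they obtain $O(\log\Delta/\log\log\Delta+\Lambda\log\Delta/(\log\log\Delta)^2)$ rounds. At $\epsilon=1/d$ and $d=\Delta$ both bounds are nearly $\log^2d$, while $F(d,\epsilon)=O(\log d)$.

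In~\cite[Theorem 4.8]{BEKS19} they obtain $O(\log_\alpha\Delta+\alpha\Lambda)$ rounds for any $\alpha\ge2$. The best $\alpha$ gives $O(F(\Delta,\epsilon))$, so the upper bound \emph{in terms of $\Delta$} follows from their work. Their analysis of an edge, however, involves the degrees of both of its endpoints. What Theorem~\ref{thm:alg} adds is the guarantee of~\cite{BCS17} that a vertex pays only for its own degree, and Theorem~\ref{thm:lb} shows that the trade-off cannot be improved in the stated range. Raising values by a large factor in each round appears in~\cite{BCGS17,EGM18,BEKS19}, and our analysis uses the usual potential of the multiplicative weights method~\cite{AHK12}.

In terms of $n$, Davies-Peck~\cite{DP26} gave a randomized $(2+\epsilon)$-approximation for MWVC in $O(\log n/(\log\log n)^2+\Lambda\log n/(\log\log n)^3)$ rounds. The first term dominates for $\epsilon\ge1/\poly(\log n)$. Theorem~\ref{thm:balls} removes the randomness and extends this range to $\epsilon\ge2^{-(\log n)^{1-c}}$. From~\cite{DP26} we take the idea of letting clusters of many radii work in parallel, each acting greedily under caps set by the vertices. We replace the random decomposition used there by the family of all small balls.

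Kuhn, Moscibroda and Wattenhofer~\cite{KMW16} proved that every constant ratio needs $\Omega(\log\Delta/\log\log\Delta)$ and $\Omega(\sqrt{\log n/\log\log n})$ rounds; see also~\cite{CL21}. These bounds do not grow as $\epsilon$ shrinks. We follow their method of hiding a small cover in a high-girth lift, with a different base graph. Khoury and Schild~\cite{KS25} proved an $\Omega(\min\{\log\Delta,\sqrt{\log n}\})$ bound for maximal matching, which does not apply to vertex cover. Like them, we use the fact that a local algorithm cannot find a dense independent set in a regular tree of large degree. The complexity of vertex cover in terms of $n$ remains open; see~\cite[Problem 3]{KS26}.

\section{The local ratio template}
\label{sec:LR}
Both of our algorithms use the template of~\cite[Theorem 2.1]{BCS17}, which goes back to~\cite{BE85,KVY94}. Let $G=(V,E)$ have positive vertex weights $w$, and let $\OPT$ be the minimum weight of a vertex cover. Throughout, $0<\epsilon\le1$ and $\epsilon'=\epsilon/(2+\epsilon)$, so that $\Lambda=\ln(1/\epsilon')>1$.

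For $\delta:E\to\mathbb{R}_{\ge0}$, the \emph{remaining weight} of $v$ is $w(v)-\sum_{e\ni v}\delta(e)$. The function $\delta$ is \emph{$G$-valid} if no remaining weight is negative. Let $S_\delta$ be the set of vertices $v$ whose remaining weight is at most $\epsilon'w(v)$.

\begin{theorem}[\cite{BCS17}]
\label{thm:lr}
If $\delta$ is $G$-valid, then $w(S_\delta)\le(2+\epsilon)\OPT$.
\end{theorem}
\begin{proof}
Summing the validity constraints over an optimal cover counts every edge at least once, so $\sum_e\delta(e)\le\OPT$. Hence
$(1-\epsilon')w(S_\delta)\le\sum_{v\in S_\delta}\sum_{e\ni v}\delta(e)\le2\OPT$.
Finally, $2/(1-\epsilon')=2+\epsilon$.
\end{proof}

It therefore suffices to compute a $G$-valid $\delta$ for which $S_\delta$ covers all edges.

\section{A distributed implementation with priorities}
\label{sec:dist}
We work in the synchronous LOCAL model, and bound the message size in Section~\ref{sec:congest}. A vertex knows only $\epsilon$, its weight and its incident edges. For $a>0$, let $\rd{a}$ be the largest number $2^j\le a$ with $j\in\mathbb{Z}$, so that $a/2<\rd{a}\le a$. A vertex $v$ of degree $d(v)\ge1$ sets
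\[
K_v=2+\frac{\ln d(v)}{\Lambda}.
\]

\paragraph{Overview of Algorithm~\ref{alg}:}
In iteration $i$, vertex $v$ has remaining weight $w_i(v)$ and a set $N_i(v)$ of neighbors that have not joined the cover. As in~\cite{BCS17}, one part of the weight pays for the requests of $v$, and another part, the bank, pays for its answers to the requests of others. Here each part is at most $w_i(v)/2$. Vertex $v$ keeps a \emph{priority} $p_i(v,u)$ for each neighbor $u$, and its requests are proportional to these priorities, up to rounding. We say that $u$ \emph{accepts} a request if it grants the whole amount. Each acceptance multiplies the priority of $u$ by $K_v$. An iteration takes three rounds.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{A $(2+\epsilon)$-approximation with priorities, code for vertex $v$.}
\label{alg}
$w_0(v)=w(v)$, \ $N_0(v)=N(v)$, \ $p_0(v,u)=1$ for all $u\in N(v)$\;
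\For{$i=0,1,2,\dots$}{
  \lIf{$N_i(v)=\emptyset$}{return \NotInCover}
  $P_i(v)=\sum_{u\in N_i(v)}p_i(v,u)$\;
  \ForEach{$u\in N_i(v)$}{
    Send $\Req_i(v,u)=\rd{\frac{w_i(v)}{2}\cdot\frac{p_i(v,u)}{P_i(v)}}$ to $u$\;
  }
  $\Bank(v)=\rd{w_i(v)/2}$\;
  \ForEach{$u\in N_i(v)$, in non-increasing order of $\Req_i(u,v)$}{
    Send $\Bud_i(v,u)=\min\{\Req_i(u,v),\Bank(v)\}$ to $u$\;
    $\Bank(v)=\Bank(v)-\Bud_i(v,u)$\;
  }
  $w_{i+1}(v)=w_i(v)-\sum_{u\in N_i(v)}\left(\Bud_i(v,u)+\Bud_i(u,v)\right)$\;
  \ForEach{$u\in N_i(v)$}{
    $p_{i+1}(v,u)=K_v\,p_i(v,u)$ if $u$ accepted, and $p_{i+1}(v,u)=p_i(v,u)$ otherwise\;
  }
  \lIf{$w_{i+1}(v)\le\epsilon'w(v)$}{notify all neighbors and return \InCover}
  $N_{i+1}(v)=N_i(v)\setminus\{u: u\text{ sent a notification}\}$\;
}
\end{algorithm}

\begin{theorem}
\label{thm:alg}
For every $0<\epsilon\le1$, Algorithm~\ref{alg} deterministically computes a $(2+\epsilon)$-approximation for MWVC. An isolated vertex stops at once, and every other vertex $v$ stops within $O(F(d(v),\epsilon))$ rounds.
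\end{theorem}

The first lemma below gives the approximation ratio, and the second gives the running time.

\begin{lemma}
\label{lemma:approx}
Once all vertices have returned, those that returned \InCover{} form a vertex cover of weight at most $(2+\epsilon)\OPT$.
\end{lemma}
\begin{proof}
A vertex returns \NotInCover{} only after all of its neighbors have returned \InCover. So the output is a vertex cover. For the same reason, while $v$ is running, $N_i(v)$ is exactly its set of running neighbors, and every request is answered.

Let $\delta(\{u,v\})=\sum_i(\Bud_i(u,v)+\Bud_i(v,u))$, where the sum is over the iterations in which both endpoints run. In iteration $i$ the requests of $v$ add up to at most $w_i(v)/2$, and so do its answers. Hence $w_{i+1}(v)\ge0$, and $\delta$ is $G$-valid. The vertices that return \InCover{} are those of $S_\delta$, so Theorem~\ref{thm:lr} applies.
\end{proof}

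\begin{lemma}
\label{lemma:complexity}
If $v$ begins iteration $t$ with $N_t(v)\neq\emptyset$, then
\[
P_t(v)\le d(v)^5e^{8\Lambda}
\qquad\text{and}\qquad
t\le16\Lambda+\frac{5\ln d(v)}{\ln K_v}.
\]
\end{lemma}
\begin{proof}
For $i<t$, let $s_i$ be the fraction of $P_i(v)$ held by the neighbors that accept the request of $v$ in iteration $i$. Rounding loses a factor of at most $2$, so the accepted requests add up to at least $s_iw_i(v)/4$. Thus $w_{i+1}(v)\le e^{-s_i/4}w_i(v)$. Since $w_t(v)>e^{-\Lambda}w(v)$, we get $\sum_{i<t}s_i\le4\Lambda$. Also $P_{i+1}(v)\le(1+K_vs_i)P_i(v)$, and therefore
\[
P_t(v)\le d(v)\,e^{4K_v\Lambda}=d(v)^5e^{8\Lambda}.
\]

Now take $u\in N_t(v)$. If $u$ does not accept the request of $v$ in iteration $i$, then it empties its bank, and $w_{i+1}(u)\le\frac34w_i(u)\le e^{-1/4}w_i(u)$. Since $w_t(u)>e^{-\Lambda}w(u)$, this happens in at most $4\Lambda$ of the first $t$ iterations. Hence
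\[
K_v^{\,t-4\Lambda}\le p_t(v,u)\le P_t(v)\le d(v)^5e^{8\Lambda}.
\]
Taking logarithms and using $8/\ln K_v\le8/\ln2<12$ gives the bound on $t$.
\end{proof}

Lemmas~\ref{lemma:approx} and~\ref{lemma:complexity} together prove Theorem~\ref{thm:alg}.

\section{Message size and the CONGEST model}
\label{sec:congest}
Every request in Algorithm~\ref{alg} is a power of two, and so is every nonzero answer. Indeed, if the largest request is at least the initial bank, then it receives the whole bank and all others receive zero. Otherwise, by the order of processing, the content of the bank is always a multiple of the current request. That request then receives either its full amount or zero.

It is therefore enough to send exponents. Suppose that all weights lie in $[1,W]$. A running vertex has $w_i(v)>e^{-\Lambda}$, so by Lemma~\ref{lemma:complexity} every nonzero amount lies between $e^{-9\Lambda}/(4\Delta^5)$ and $W$. Its exponent fits in $O(\log\log(4W\Delta/\epsilon))$ bits. In particular, Theorem~\ref{thm:alg} holds in the CONGEST model whenever $W/\epsilon\le2^{\poly(n)}$.

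\section{A faster implementation for large degrees}
\label{sec:balls}
In this section messages are unbounded, vertices have distinct identifiers, and $n$ denotes a common upper bound on $|V|$. Let $B_r(v)$ be the set of vertices within distance $r$ of $v$ in $G$. All vertices relay messages until the algorithm ends. Set
\[
K=\left\lceil\left(2+\frac{\ln n}{\Lambda}\right)^{1/4}\right\rceil\ge2,
\qquad
t^*=\left\lfloor\frac{4\ln n+2K^4\Lambda}{K\ln^2K}\right\rfloor+1.
\]

\paragraph{Overview of Algorithm~\ref{alg:balls}:}
A vertex now deals with the centers of the balls that contain it. In a \emph{phase of radius $r$}, each active vertex $v$ divides a small part of its weight among the centers $z\in B_r(v)$, in proportion to priorities $p_r(v,z)$. Each center then performs a \emph{greedy reduction} on the subgraph induced by the vertices that made it an offer. That is, it scans the edges of this subgraph, and assigns to each edge the largest amount that can still be taken from the offers of both endpoints. Afterwards every such edge has an endpoint whose offer is \emph{exhausted}. An exhausted offer plays the role of an accepted request.

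The radii $r=1,\dots,K$ run in parallel, and they synchronize at the end of each \emph{epoch}. A phase of radius $r$ takes $2r$ rounds, so an epoch takes at most $\max_r2r\lceil K/r\rceil\le4K$ rounds.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{A $(2+\epsilon)$-approximation using balls, code for vertex $v$.}
\label{alg:balls}
Learn the subgraph induced by $B_K(v)$\;
$w_0(v)=w(v)$, \ $p_r(v,z)=1$ for all $1\le r\le K$ and $z\in B_r(v)$\;
\For{epoch $j=0,\dots,t^*-1$}{
  $v$ is active throughout this epoch if and only if $w_j(v)>\epsilon'w(v)$\;
  \ForEach{$r=1,\dots,K$ in parallel}{
    \For{$\lceil K/r\rceil$ consecutive phases}{
      $P_r(v)=\sum_{z\in B_r(v)}p_r(v,z)$\;
      \lIf{$v$ is active}{offer $\frac{w_j(v)}{K^2}\cdot\frac{p_r(v,z)}{P_r(v)}$ to each $z\in B_r(v)$}
      Perform a greedy reduction on the offers received, and report the amounts taken\;
      \lForEach{$z$ that exhausted the offer of $v$}{$p_r(v,z)=K\,p_r(v,z)$}
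    }
  }
  $w_{j+1}(v)=w_j(v)-(\text{the total taken from the offers of $v$ in this epoch})$\;
}
Return \InCover{} if $w_{t^*}(v)\le\epsilon'w(v)$, and \NotInCover{} otherwise\;
\end{algorithm}

\begin{theorem}
\label{thm:balls}
Let $0<\epsilon\le1$. In the LOCAL model with identifiers and a known bound $n\ge|V|$, Algorithm~\ref{alg:balls} deterministically computes a $(2+\epsilon)$-approximation for MWVC in $O(\Lambda+\ln n/\ln^2(2+\ln n/\Lambda))$ rounds.
\end{theorem}

The next lemma is the main step. It shows that an edge can survive for long only if the balls around it grow quickly at every radius.

\begin{lemma}
\label{lemma:balls}
If an edge $\{u,v\}$ satisfies $w_t(u)>\epsilon'w(u)$ and $w_t(v)>\epsilon'w(v)$, then $t<t^*$.
\end{lemma}
\begin{proof}
Both endpoints are active in the first $t$ epochs. Fix $r$, and consider the $\tau=t\lceil K/r\rceil$ phases of radius $r$ in these epochs.

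For each phase, let $s$ be the fraction of $P_r(v)$ held by the centers that exhaust the offer of $v$. If the phase lies in epoch $j$, it takes at least $s\,w_j(v)/K^2$ from $v$. So if $\sigma_j$ is the sum of the values $s$ in epoch $j$, then $w_{j+1}(v)\le e^{-\sigma_j/K^2}w_j(v)$. It follows that $\sum_{j<t}\sigma_j\le K^2\Lambda$. A phase multiplies $P_r(v)$ by at most $e^{Ks}$. The same reasoning applies to $u$, and $B_r(u)\subseteq B_{r+1}(v)$. After $t$ epochs, the two sums of priorities therefore satisfy
\[
P_r(u)+P_r(v)\le2\,|B_{r+1}(v)|\,e^{K^3\Lambda}.
\]

Every $z\in B_{r-1}(v)$ receives offers from both $u$ and $v$ in each of the $\tau$ phases, and exhausts at least one of them. Thus $p_r(u,z)\,p_r(v,z)\ge K^\tau$, and so $p_r(u,z)+p_r(v,z)\ge2K^{\tau/2}$. Summing over $z$ gives
\[
P_r(u)+P_r(v)\ge2\,|B_{r-1}(v)|\,K^{\tau/2}.
\]
Since $\tau\ge tK/r$, the two bounds yield
\[
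\frac{tK\ln K}{2r}\le\ln\frac{|B_{r+1}(v)|}{|B_{r-1}(v)|}+K^3\Lambda.
\]
We sum over $r=1,\dots,K$. The logarithms telescope to at most $2\ln n$, and $\sum_{r\le K}1/r\ge\ln K$. Hence $tK\ln^2K\le4\ln n+2K^4\Lambda$, which means $t<t^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:balls}]
Let $\delta(e)$ be the total amount assigned to $e$ by all greedy reductions. An epoch has at most $K^2$ phases over all radii, so the offers of $v$ in epoch $j$ add up to at most $w_j(v)$. Thus $\delta$ is $G$-valid. The output is $S_\delta$. It is a vertex cover by Lemma~\ref{lemma:balls}, and Theorem~\ref{thm:lr} bounds its weight.

The number of rounds is at most $K+1+4Kt^*=O((\ln n+K^4\Lambda)/\ln^2K)$. The stated bound follows from $K^4\Lambda\le16(2\Lambda+\ln n)$ and $\ln K\ge\frac14\ln(2+\ln n/\Lambda)$.
\end{proof}

\section{A matching lower bound in terms of $\Delta$ and $\epsilon$}
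\label{sec:lb}
Here the inputs are unweighted bipartite graphs with $n$ vertices and maximum degree at most $\Delta$. Vertices have port numbers, private random bits and distinct identifiers from $\{1,\dots,n\}$. They know $n$ and $\Delta$, but not the bipartition. A \emph{cover algorithm} is a LOCAL algorithm that always outputs a vertex cover on such inputs. Algorithms that may fail are treated after the proof.

\begin{theorem}
\label{thm:lb}
Let $0<\epsilon\le1/4$, $\Delta\ge2$ and $n\ge\Delta^{\ln\Delta}$. A cover algorithm whose output has expected size at most $(2+\epsilon)\OPT$ on every input needs at least
\[
\frac{\ln\Delta}{32\ln\left(2+\frac{\ln\Delta}{\Lambda}\right)}-2
\]
rounds in the worst case.
\end{theorem}

For $\epsilon\ge1/\poly(\Delta)$ we have $\Lambda=O(\ln\Delta)$, so the first term of $F(\Delta,\epsilon)$ is at most a constant times the second. In this range Theorem~\ref{thm:lb} matches Theorem~\ref{thm:alg}.

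\paragraph{Overview of the proof:}
Each vertex gets a string of $m+1$ signs. The first sign determines its degree, and the last determines its side of a bipartite graph. Along an edge, each sign of one endpoint is correlated with the next sign of the other endpoint. A trace of the side thus reaches the degree, and one side becomes a little smaller than the other. The smaller side is a cover with less than half of the vertices. Yet what a vertex sees in $m-1$ rounds depends only on its first $m$ signs. It cannot rule out that it lies in a regular tree of vertices just like itself, and so it must join the cover with probability close to $1$.

\paragraph{Types:}
Fix an integer $K\ge2$ and an even integer $m\ge2$, and set
\[
\gamma=\left(\frac{K-1}{K+1}\right)^m,\qquad
h=K^{10m},\qquad
Q=(K+1)\left(2K(K^2+1)\right)^{m-1},\qquad
D=K^{16m}.
\]
Then $\gamma\ge K^{-2m}$, $Q\le K^{5m}$ and $3hQ\le D$.

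A \emph{type} is a string $x\in\{\pm1\}^{m+1}$. For signs $a,b$, let $J(a,b)=K$ if $a=b$, and $J(a,b)=1$ otherwise. A type $x$ defines $m$ probability distributions on signs $b$:
\[
q_1(b\mid x)=\frac{J(b,x_2)}{Z_1(x)},\qquad
q_i(b\mid x)=\frac{J(x_{i-1},b)\,J(b,x_{i+1})}{Z_i(x)}\quad(2\le i\le m).
\]
The normalizing constants are $Z_1(x)=K+1$ and $Z_i(x)\in\{2K,K^2+1\}$, so their product $Z(x)$ divides $Q$. For $y\in\{\pm1\}^m$, put
\[
d(x)=hQ\,(2-x_1),\qquad A(x,y)=d(x)\prod_{i=1}^mq_i(y_i\mid x).
\]
Each $A(x,y)$ is a positive multiple of $h$, and $\sum_yA(x,y)=d(x)\le D$.

A graph with a type on each vertex is \emph{admissible} if, for all $x$ and $y$, every vertex of type $x$ has exactly $A(x,y)$ edges to vertices whose type begins with $y$. This places no condition on the last signs of the neighbors. Types are used only in the analysis and are not part of the input.

\begin{lemma}
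\label{lemma:graph}
There is a simple admissible bipartite graph $G$ with girth at least $2m$ and $n_0\le K^{35m^2}$ vertices, one of whose sides has $(2-\gamma)n_0/4$ vertices.
\end{lemma}
\begin{proof}
We first build a multigraph $G_0$. For each type $x$, take
\[
\nu(x)=(2+x_1)\,Z(x)\,J(x_m,-x_{m+1})
\]
vertices of type $x$. Let $x,y$ be types with $y_{m+1}=-x_{m+1}$, and write $\bar y=(y_1,\dots,y_m)$. Since $(2+x_1)(2-x_1)=3$,
\begin{equation}
\label{eq:sym}
\nu(x)A(x,\bar y)=3hQ\,\Phi(x,y),\qquad\text{where}\quad
\Phi(x,y)=\prod_{i=1}^mJ(x_i,y_{i+1})\,J(y_i,x_{i+1}).
\end{equation}
For every such pair, give each vertex of type $x$ exactly $A(x,\bar y)$ half-edges reserved for type $y$. As $\Phi$ is symmetric, the half-edges from $x$ to $y$ can be paired with those from $y$ to $x$. The resulting multigraph $G_0$ is admissible, and the last sign gives a bipartition.

Summing~\eqref{eq:sym} over $y$ gives $\nu(x)=(2+x_1)\sum_y\Phi(x,y)$. The factors of $\Phi$ lie along two disjoint chains of $m$ links each. Because $m$ is even, these chains are
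\[
x_{m+1},\,y_m,\,x_{m-1},\dots,x_1
\qquad\text{and}\qquad
y_{m+1},\,x_m,\,y_{m-1},\dots,y_1.
\]
We sum along each chain, starting at index $1$, using $\sum_bJ(a,b)=K+1$ and $\sum_bb\,J(a,b)=(K-1)a$. The side with last sign $\sigma$ thus has
\[
2(K+1)^{2m}+\sigma(K-1)^m(K+1)^m=(2+\sigma\gamma)(K+1)^{2m}
\]
vertices. The side $\sigma=-1$ is therefore a $(2-\gamma)/4$ fraction of $G_0$.

To raise the girth we take a lift, as in~\cite{KMW16,CL21}. By the theorem of Erd\H{o}s and Sachs~\cite{ES63}, there is a $D$-regular graph with girth at least $2m$ and at most $D^{2m}$ vertices. Its bipartite double cover $H$ is $D$-regular, has girth at least $2m$, and has at most $2D^{2m}$ vertices. By K\H{o}nig's theorem, both $G_0$ and $H$ have proper edge colorings with $D$ colors.

Let $V(G)=V(G_0)\times V(H)$, where $(v,a)$ has the type of $v$. Join $(u,a)$ and $(v,b)$ whenever $G_0$ has an edge $uv$ and $H$ has an edge $ab$ of the same color. The edges at $(u,a)$ correspond bijectively to those at $u$. So $G$ is admissible and bipartite, with the same proportions between its sides. Distinct edges at $(u,a)$ project to distinct edges at $a$. So a cycle of $G$ projects to a closed non-backtracking walk in $H$, and has length at least $2m$. Finally, $n_0\le8(K+1)^{2m}D^{2m}\le K^{35m^2}$.
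\end{proof}

Let $\view_t(v)$ be the rooted tree of non-backtracking walks of length at most $t$ from $v$, with each walk labeled by the degree of its last vertex. If the girth is at least $2m$, then $\view_{m-1}(v)$ is the subgraph induced by $B_{m-1}(v)$, labeled with the degrees in the whole graph.

\begin{lemma}
\label{lemma:view}
If two vertices of simple admissible graphs agree in their first $m$ signs, then their trees $\view_{m-1}$ are isomorphic. The two graphs may be different and may be infinite.
\end{lemma}
\begin{proof}
For a neighbor $u$ of $v$, let $\view_t(v\mid u)$ be $\view_t(v)$ without the branch through $u$. We show by induction on $t\le m-1$ that $\view_t(v)$ is determined by the first $t+1$ signs of $v$, and that $\view_t(v\mid u)$ is determined by these together with the first $t$ signs of $u$.

For $t=0$, the degree is determined by the first sign. Let $t\ge1$, and let $v$ have type $x$. The branches of $\view_t(v)$ are the trees $\view_{t-1}(v'\mid v)$ for $v'\in N(v)$. By induction, each is determined by the first $t$ signs of $v'$ and the first $t-1$ signs of $v$. The number of neighbors whose type begins with $y_1,\dots,y_t$ is $d(x)\prod_{i\le t}q_i(y_i\mid x)$, and it depends on $x$ only through $x_1,\dots,x_{t+1}$. This determines $\view_t(v)$. The first $t$ signs of $u$ then determine the branch to be deleted.
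\end{proof}

The next lemma is a case of the correlation bound of Backhausz, Szegedy and Vir\'ag~\cite{BSV15}. We prove it in the form that we need.

\begin{lemma}
\label{lemma:tree}
Let $I$ be a random independent set in the infinite $k$-regular tree, $k\ge2$, whose distribution is invariant under all automorphisms. Suppose that the events $u\in I$ and $v\in I$ are independent whenever $u$ and $v$ are at distance more than $2m$. Then $\Pr[v\in I]\le2/\sqrt k$.
\end{lemma}
\begin{proof}
Let $\mu=\Pr[v\in I]$. We have $\mu\le1/2$, and we may assume $\mu>0$. Let $g(v)=\mathbf{1}[v\in I]-\mu$, let $M$ be the adjacency matrix, and fix a vertex $o$. The covariance $\Gamma_{uv}=\mathbb{E}[g(u)g(v)]$ depends only on the distance between $u$ and $v$, and it vanishes beyond distance $2m$. The distance matrices of a regular tree are polynomials in $M$, so $\Gamma$ commutes with $M$.

Put $a_j=(\Gamma M^j)_{oo}=\mathbb{E}[g(o)\cdot(M^jg)(o)]$. Then $a_{2j}=(M^j\Gamma M^j)_{oo}=\mathbb{E}[(M^jg)(o)^2]$, and the Cauchy--Schwarz inequality gives $(a_j/a_0)^2\le a_{2j}/a_0$. We have $a_0=\mu(1-\mu)$, and $a_1=-k\mu^2$ because $I$ contains no edge. Hence $(k\mu)^j\le a_j/a_0$ for $j=2,4,8,\dots$

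Since $|\Gamma_{uv}|\le a_0$, the ratio $a_j/a_0$ is at most the number of walks of length $j$ from $o$ that end within distance $2m$ of $o$. Such a walk makes at most $j/2+m$ steps away from $o$, so there are at most $2^jk^{j/2+m}$ of them. Taking $j$-th roots and letting $j\to\infty$ gives $k\mu\le2\sqrt k$.
\end{proof}

\begin{lemma}
\label{lemma:core}
Let $\Delta\ge K^{16m}$ and $n\ge K^{80m^2}$, and pad the graph $G$ of Lemma~\ref{lemma:graph} to $n$ vertices with isolated vertices. For every cover algorithm that takes at most $m-1$ rounds, there are identifiers and ports for which it selects at least $(2+3\gamma/4)\OPT$ vertices of $G$ in expectation.
\end{lemma}
\begin{proof}
We run the algorithm on admissible graphs of girth at least $2m$, as follows. Each vertex independently draws its random bits, a uniform port numbering, and a uniform identifier from $\{1,\dots,n\}$. Call $v$ \emph{free} if the identifiers in $B_{m-1}(v)$ are distinct and the algorithm outputs \NotInCover{} at $v$. The probability of this event depends only on $\view_{m-1}(v)$. Among any $K^{35m^2}$ or fewer vertices, some identifier repeats with probability at most
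\[
K^{70m^2}/n\le K^{-5m}\le\gamma/64.
\]

Fix a type $x$. We grow an infinite admissible tree $T_x$ from a root of type $x$, using only types whose last sign is $x_{m+1}$. Each vertex receives the children needed to complete its prescribed numbers of neighbors. This is possible because all of these numbers are positive. The vertices connected to the root through vertices of type $x$ form a $k$-regular subtree $S$, where $k=A(x,(x_1,\dots,x_m))\ge h$. The parts of $T_x$ that hang from different vertices of $S$ are isomorphic, so every automorphism of $S$ extends to $T_x$.

Let $I$ be the set of free vertices $v\in S$ for which the identifiers in $B_m(v)$ are distinct. We claim that $I$ contains no edge $\{u,v\}$. Otherwise, take the finite tree induced by $B_{m+1}(v)$, which has at most $2D^{m+1}\le K^{35m^2}$ vertices. Give fresh identifiers and port numbers to its leaves, and pad it to $n$ vertices. This is a legal input on which $u$ and $v$ see the same as before. Both would output \NotInCover, which a cover algorithm cannot do.

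Membership of $v$ in $I$ depends only on the random choices in $B_m(v)$. So Lemma~\ref{lemma:tree} applies, and the root of $T_x$ is free with probability at most
\[
\frac{2}{\sqrt h}+\frac{\gamma}{64}=2K^{-5m}+\frac{\gamma}{64}\le\frac{3\gamma}{64}.
\]
By Lemma~\ref{lemma:view}, the same bound holds for every vertex of type $x$ in $G$, and hence for all vertices of $G$.

All identifiers in $G$ are distinct with probability at least $63/64$. Conditioned on this, the expected number of free vertices is at most $\gamma n_0/21$. So for some legal choice of identifiers and ports, the algorithm selects at least $(1-\gamma/21)n_0$ vertices of $G$ in expectation. Each side of $G$ is a vertex cover, and hence $n_0\ge4\OPT/(2-\gamma)\ge(2+\gamma)\OPT$. The lemma follows from $(1-\gamma/21)(2+\gamma)\ge2+3\gamma/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Let $a=\ln\Delta/\Lambda$ and $K=\lceil2+a\rceil$, and let $m$ be the largest even integer that is at most $\ln\Delta/(16\ln K)$. Since $\ln K\le2\ln(2+a)$, the bound in the theorem is at most $m$. We may therefore assume $m\ge2$, and it suffices to rule out $m-1$ rounds.

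We have $K^{16m}\le\Delta$ and $m\le(\ln\Delta)/8$. Thus $K^{80m^2}\le\Delta^{5m}\le n$, and Lemma~\ref{lemma:core} applies. For $\epsilon\le1/4$ we have $1+2/\epsilon\le(2\epsilon)^{-4}$, that is, $\Lambda\le4\ln(1/(2\epsilon))$. Using $m\le a\Lambda/8\le(K-1)\Lambda/8$, we get
\[
\ln\frac1\gamma=m\ln\left(1+\frac{2}{K-1}\right)\le\frac{2m}{K-1}\le\frac\Lambda4\le\ln\frac1{2\epsilon}.
\]
So $\gamma\ge2\epsilon$. By Lemma~\ref{lemma:core}, a cover algorithm with at most $m-1$ rounds has expected ratio at least $2+3\epsilon/2$ on some input.
\end{proof}

The bound, lowered by one round, also holds for algorithms that output a $(2+\epsilon)$-approximate cover only with probability at least $1-1/n$. Add a round in which both endpoints of every uncovered edge join the cover. The result is a cover algorithm that selects at most $(2+\epsilon)\OPT+n_0/n$ vertices of $G$ in expectation. This is less than $(2+3\gamma/4)\OPT$, because $\epsilon\le\gamma/2$ and $n_0/n\le\gamma/64$.

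\begin{corollary}
\label{cor:two}
A $2$-approximation of minimum vertex cover, even in expectation and on unweighted bipartite graphs, needs $\Omega(\log\Delta)$ rounds when $n\ge\Delta^{\ln\Delta}$. With no restriction on the degrees, it needs $\Omega(\sqrt{\log n})$ rounds.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lb} with $\epsilon=1/(4\Delta)$, for which $\ln\Delta/\Lambda\le1$. For the second statement take $\Delta=\lfloor e^{\sqrt{\ln n}}\rfloor$.
\end{proof}

\end{document}
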